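\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\bm{1}}

\title{Learning linear acyclic causal models with Gaussian noise is hard even for generic parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the time needed to learn a linear acyclic causal model whose disturbances may be Gaussian.
Such a model is identifiable up to its distribution-equivalence pattern (DEP) \cite{Hoyer}.
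Cai, Gao and Hara \cite{Cai} compute the DEP for generic parameters in polynomial time, but only after running the PC algorithm, which takes exponential time.

We prove that no algorithm performs the whole task in polynomial time for generic parameters, unless integers can be factored in polynomial time on the same machine.
The algorithm may use the exact covariance matrix, real arithmetic, comparisons and randomness, and it may fail on any set of measure zero.
The result holds under strong faithfulness with an inverse polynomial margin, and already for deciding whether one given arrow belongs to the DEP.
The main tool is a small arithmetic formula whose value is a pseudorandom integer with far more digits than the learning algorithm has steps.
\end{abstract}

\section{Introduction}
The difficulty of learning a linear causal model on a directed acyclic graph (DAG) depends on its disturbances.
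If all of them are non-Gaussian, the DAG is identifiable and can be found in polynomial time \cite{Shimizu2006,Shimizu2011}.
If some are Gaussian, the identifiable object is the distribution-equivalence pattern (DEP) of Hoyer et al.\ \cite{Hoyer}.
It refines the d-separation-equivalence pattern (DSEP) returned by the PC algorithm \cite{Spirtes}.

Cai, Gao and Hara \cite{Cai} gave a polynomial time algorithm that turns the DSEP into the DEP.
Their guarantee is \emph{generic}: it may fail on a null set of parameters.
They point out that their method as a whole remains exponential because of the PC algorithm.
This raises the question of whether any algorithm generically identifies the DEP in polynomial time.

There are reasons to hope for one.
A covariance matrix contains much more information than its conditional independence (CI) relationships.
Moreover, exact generic input can remove worst-case hardness.
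For example, subset sum is NP-hard, but lattice reduction solves it when the numbers are random and long enough \cite{LO}.

In this paper, we answer the question in the negative under a cryptographic assumption.
A polynomial time generic algorithm would break every pseudorandom function computed by polynomial size formulas, and would therefore factor integers.
The conclusion persists when only $p^{\eta}$ of the $p$ disturbances are Gaussian, for any $\eta>0$.
In the other direction, $k$ Gaussian disturbances can be handled in time $2^k\poly(p)$.

The obstacle to such a lower bound is the following.
A reduction from a hard problem produces special covariance matrices, and a generic algorithm may fail on all of them.
An arbitrary perturbation destroys the CI relationship to be found, and a perturbation that preserves it seems to require knowing the hidden DAG.

We avoid this obstacle by running the algorithm \emph{near} a valid generic input, which we never construct, and inspecting its computation.
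If it solves the problem, some polynomial that it tests has a root extremely close to one entry of our matrix.
An algorithm with $T$ steps has only $2^{O(T)}$ such roots in all.
Hence this almost never happens when the entry has many more than $T$ random digits.
We construct causal models in which these digits are pseudorandom, so the algorithm tells pseudorandom digits from random ones.

Section 2 reviews earlier work.
Section 3 states the results and describes the reduction, and Section 4 discusses their scope.
All proofs are in the Appendix.

\subsection{Terminologies and notations}
Let $\bm{X}=(x_1,\ldots,x_p)^\top$ satisfy
\begin{equation}\label{eq:model}
\bm{X}=B\bm{X}+\bm{\epsilon},
\end{equation}
where the nonzero entries of $B$ define a DAG.
The disturbances $\epsilon_i$ are independent, continuous and centered, with finite variances.
The \emph{parameters} are the edge coefficients and these variances.
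We call the model \emph{Gaussian} if all disturbances are Gaussian.

The DEP is obtained from the DSEP by orienting, as in the true DAG, every edge at a variable with a non-Gaussian disturbance, and then applying Meek's orientation rules \cite[Definition 4]{Hoyer}.
For a Gaussian model the two patterns coincide.

For a covariance matrix $\Sigma$ and $i,j\notin U$, we write
\[
\Sigma_{ij|U}=\Sigma_{ij}-\Sigma_{iU}\Sigma_{UU}^{-1}\Sigma_{Uj}.
\]
The partial correlation is $\Sigma_{ij|U}/(\Sigma_{ii|U}\Sigma_{jj|U})^{1/2}$.
We denote the operator norm by $\|\cdot\|$, the unit vectors by $e_i$ and the all-ones vector by $\one$.
We put $J=\one\one^\top$ and $E_{ab}=e_ae_b^\top+e_be_a^\top$.
A \emph{formula} is a circuit whose underlying graph is a tree.
Its size is its number of nodes, regardless of the length of its constants.

\section{Related studies}
\subsection{Algorithms and lower bounds for causal discovery}
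The PC-LiNGAM \cite{Hoyer} scores all DAGs consistent with the DSEP, and \cite{Cai} replaces this enumeration by tests of ancestral relationships.
Ghoshal and Honorio \cite{GH} learn the DAG in polynomial time under a condition on the disturbance variances.
That condition fails on a set of positive measure.

Chickering, Heckerman and Meek \cite{CHM} proved that large-sample learning of discrete Bayesian networks is NP-hard.
Their distributions are specially constructed and involve hidden variables.
Franquesa Mon\'es, Zhang and Uhler \cite{MZU} showed that $p^{O(\omega)}$ CI tests suffice and $2^{\Omega(\omega)}$ are necessary, where $\omega$ is the size of the largest undirected clique in the DSEP.
Their lower bound concerns algorithms that see only the outcomes of CI tests.
We know of no earlier superpolynomial lower bound for algorithms that see the covariance matrix and need only be generically correct.

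\subsection{Real computation and pseudorandom functions}
A null set can contain every rational input, so generic correctness calls for a machine that works with real numbers \cite{BCSS}.
We use the \emph{real RAM}.
It has rational constants, performs $+,-,\times,\div$ at unit cost, branches on the sign of a number, and tosses fair coins.
It has no rounding instruction.
Throughout, an algorithm is a program for this machine.

A \emph{keyed family} consists, for each $n$, of a Boolean formula $\varphi(w,z)$ and a distribution of keys $w$.
The formula can be written down, and a key can be sampled, in time $\poly(n)$.
An \emph{example} is a pair $(z,\varphi(w,z))$ with a uniform bit string $z$.
Consider an algorithm that receives either examples for one random key or examples whose labels are fair coins.
Its \emph{advantage} is the probability of output $1$ in the first case minus that in the second.
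It \emph{breaks} the family if its advantage is at least $1/\poly(n)$ for all large $n$.
We use two assumptions on the existence of such weak pseudorandom functions.
\begin{itemize}[itemsep=0pt]
\item[(P)] Some keyed family cannot be broken in polynomial time.
\item[(S)] For some $\alpha>0$, some keyed family cannot be broken in time $2^{n^\alpha}$.
\end{itemize}

\begin{proposition}[Naor and Reingold \cite{NR}]\label{prop:NR}
There is a keyed family for which any polynomial time algorithm that breaks it can be used, as a black box, to factor random Blum integers in polynomial time with non-negligible probability.
\end{proposition}

A Blum integer is a product of two primes congruent to $3$ modulo $4$.
The functions in \cite{NR} have constant depth threshold circuits once precomputed data are included in the key, so they have polynomial size formulas.
Thus (P) holds if factoring these integers is hard on the real RAM.
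It is open whether this machine is stronger than a Turing machine on Boolean inputs \cite{ABKM}.
Section \ref{sec:complexity} describes a case in which hardness for Turing machines is enough.

Cryptographic lower bounds for learning are classical \cite{KV}, and treating an algorithm as a test of randomness is the idea behind natural proofs \cite{RR}.
Lipton \cite{Lipton} derived the hardness of certain polynomials from that of factoring.
Aaronson and Drucker \cite{AD} asked for algebraic analogues of pseudorandom functions.
Our proof borrows the packing of many evaluations by the Chinese remainder theorem, familiar from homomorphic encryption \cite{Cheon}.
It also uses Naor's commitment \cite{Naor}, the isolation theorem \cite{VV}, the conflict graph of \cite{FGLSS}, and the representation of a formula by paths \cite{Valiant}.
To our knowledge, the recursion in Lemma \ref{lem:prg} and its use against generic algorithms are new.

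\section{Main results}
\subsection{Hardness of generic identification}
A learning algorithm receives the exact covariance matrix of $\bm{X}$.
It may also ask, at unit cost, whether a linear combination of the variables is Gaussian and whether two such combinations are independent.
Its time complexity is a bound on its number of steps that depends only on $p$.
This covers the population versions of the PC algorithm and of the algorithm in \cite{Cai}.
It also allows rank tests, comparisons of Gaussian likelihoods, and lattice reduction on digits extracted by comparisons.

We require correctness only for well-behaved models, which makes the lower bound stronger.

\begin{definition}\label{def:generic}
The model (\ref{eq:model}) is \emph{regular} if
\begin{enumerate}
\item all edge coefficients lie in $(1/(2p),1)$ and all disturbance variances lie in $(1/2,3)$;
\item the partial correlation of $x_i$ and $x_j$ given $U$ exceeds $p^{-7}$ in absolute value whenever $U$ does not d-separate them.
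\end{enumerate}
An algorithm solves a problem \emph{generically} if, for each DAG and each choice of standardized disturbance distributions, it is correct with probability at least $2/3$ at Lebesgue-almost every regular parameter.
\end{definition}

Condition (ii) is strong faithfulness with an inverse polynomial margin.

\begin{theorem}\label{thm:main}
Consider the problem of deciding whether a given arrow $x_a\to x_c$ belongs to the DEP, for Gaussian models whose DAG has at most one nonadjacent pair.
\begin{enumerate}
\item Under (P), no polynomial time algorithm solves it generically.
\item Under (S), there is $\beta>0$ such that no algorithm solves it generically in time $O(2^{p^\beta})$.
\end{enumerate}
In particular, a polynomial time algorithm that generically identifies the DEP yields a polynomial time factoring algorithm in the sense of Proposition \ref{prop:NR}.
\end{theorem}

A small number of Gaussian disturbances is enough to cause this difficulty.

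\begin{corollary}\label{cor:few}
Assume (P) and let $\eta>0$.
No polynomial time algorithm generically identifies the DEP of models with at most $p^\eta$ Gaussian disturbances.
Under (S), the same holds with $(\log_2p)^C$ in place of $p^\eta$, for some constant $C$.
\end{corollary}

The last bound is optimal up to the value of $C$, by the following simple adaptation of DirectLiNGAM \cite{Shimizu2011}.

\begin{proposition}\label{prop:upper}
The DEP of a faithful model with $k$ Gaussian disturbances can be found in time $2^k\poly(p)$.
\end{proposition}

Call an algorithm \emph{equational} if it never branches on the sign of a number, but only on whether the number is zero.
Methods based on vanishing partial correlations, tetrads, ranks and independence of residuals are of this kind.
For them, failure occurs almost everywhere.

\begin{corollary}\label{cor:eq}
Assume (P).
For every equational polynomial time algorithm there are infinitely many DAGs on which, with Gaussian disturbances, it finds the DEP with probability less than $2/3$ at almost every parameter, regular or not.
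\end{corollary}

Hence drawing the parameters from a density does not help these methods, whatever the density is.

\subsection{Three lemmas}
Fix a keyed family.
Let $s=s(n)\ge n$ be a polynomial that bounds the size of $\varphi$ and the lengths of $w$ and $z$.
We always take $n$ sufficiently large.

The first lemma produces a long pseudorandom integer from a short bit string $\kappa$.
The essential point is that the size bounds for $F$ and $\Psi$ do not depend on $T$.

\begin{lemma}\label{lem:prg}
Let $s\le T\le2^s$.
There are an integer $M\ge2^{5T}$ and two experiments, each generating public data $\pi$, a bit string $u$ and an integer $N$, with the following properties.
\begin{enumerate}
\item From $(\pi,u)$ one can construct, in time $\poly(s,T)$, an arithmetic formula $F(\kappa')$ of size $O(s^5)$ with integer constants, and a Boolean circuit $\Psi(\kappa',w')$ of size $\poly(s)$ with at most $3s^2$ inputs.
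\item In the \emph{structured} experiment, $N=F(\kappa)$ for a bit string $\kappa$.
With probability at least $1/2$, $\Psi$ is satisfiable and all its solutions have $\kappa'=\kappa$.
\item In the \emph{random} experiment, $N$ is uniform on $\{0,\ldots,M-1\}$ and independent of $(\pi,u)$.
\item An algorithm that tells the experiments apart with advantage $\nu$ gives an algorithm with advantage at least $(\nu-2^{-s})/(s+2)$ against the keyed family, provided $\nu\ge2^{-s}$.
The extra time is $\poly(s,T)$.
\end{enumerate}
\end{lemma}

The second lemma places the value of a formula in one entry of a covariance matrix.
For a set $S$ not containing $a,b$, the equation $\Sigma_{ab|S}=0$ determines $\Sigma_{ab}$ from the vector $y$ of the other entries on and above the diagonal.
On this hypersurface, null sets refer to Lebesgue measure in $y$.

\begin{lemma}\label{lem:embed}
Let $F$ be a sufficiently large arithmetic formula with integer constants, and let $\psi$ be a 3-CNF whose variables include those of $F$.
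One can construct a number $p$, polynomial in the sizes of $F$ and $\psi$, indices $a,b,c$, and a rational $p\times p$ matrix $\Sigma^0\succeq\frac35I$.
Given a rational $0<\delta\le p^{-9}$, one can also construct a rational $\mu\in(0,1]$ and a rational symmetric matrix $\Sigma^1$ with $\|\Sigma^1-\Sigma^0\|\le\delta$.
The time is polynomial in the bit length of the input.

Suppose that $\psi$ has exactly one solution, and that it assigns $\kappa$ to the variables of $F$.
Then there is a set $S$, not containing $a,b,c$, such that
\[
\mathcal H=\{\Sigma:\ \Sigma_{ab|S}=0,\ \|\Sigma-\Sigma^0\|<p^{-8}\}
\]
has the following properties.
\begin{enumerate}
\item Let $j\notin\{a,b,c\}$.
Deleting row and column $j$ maps $\mathcal H$ to covariance matrices of regular Gaussian models on a fixed DAG with at most one nonadjacent pair.
Its DEP contains $x_a\to x_c$ if and only if $j\notin S$.
The preimage of a null set of parameters is null in $\mathcal H$.
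\item For every symmetric $\Delta$ with $\|\Delta\|\le\delta\mu/12$, there is $\zeta^*$ such that
\[
|\zeta^*-F(\kappa)|\le\delta,\qquad \Sigma^1+\Delta+\mu\zeta^*E_{ab}\in\mathcal H .
\]
\end{enumerate}
\end{lemma}

The third lemma detects a nearby root of a polynomial of exponential degree from a few values, even if the polynomial does not change sign.

\begin{lemma}\label{lem:root}
Let $D=2^T$, $\Gamma=200D^3$ and $\delta=1/(8\Gamma^T)$.
For $\lambda$ uniform on $\{1,\ldots,2D\}$, put
\[
\xi_i=N+50D\lambda\delta\Gamma^i,\qquad i=0,\ldots,T-1 .
\]
Let $Q$ be a nonzero univariate polynomial of degree at most $D$.
\begin{enumerate}
\item If no complex root of $Q$ is at distance less than $1/2$ from $N$, then $|Q(\xi_i)|\le2|Q(N)|$ for all $i$.
\item If $Q$ has a root within distance $\delta$ of $N$, then with probability at least $1/2$ we have $|Q(\xi_i)|>2|Q(N)|$ for some $i$.
\end{enumerate}
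\end{lemma}

\subsection{Algorithm for breaking a keyed family}\label{sec:reduction}
Suppose that $\mathcal A$ generically solves the problem in Theorem \ref{thm:main}.
We stop it at its time bound on every input, and we answer its tests as for a Gaussian vector.
That is, every linear combination is declared Gaussian, and independence means zero covariance.

Define an algorithm $\mathcal A'$ on symmetric matrices $\Sigma$ with marked indices $a,b,c$.
For each $j\notin\{a,b,c\}$, it deletes row and column $j$ and takes the majority answer of $O(\log p)$ runs of $\mathcal A$.
Let $\hat S$ be the set of $j$ for which $x_a\to x_c$ is reported absent.
Then $\mathcal A'$ \emph{accepts} if and only if $\Sigma_{ab|\hat S}=0$.

We store each number as a numerator and a denominator, so that $\mathcal A'$ uses no division.
Each branching then tests a coin or the sign of a polynomial in the entries of $\Sigma$.
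We call these the \emph{test polynomials}.

In Algorithm \ref{alg:main}, Lemmas \ref{lem:prg} and \ref{lem:embed} give $p\le s^{c_0}$ for an absolute constant $c_0\ge1$, whatever $T\le2^s$ is.
We can therefore fix $T\ge s^{c_0}$ to be a bound on the running time of $\mathcal A'$ for all $p\le s^{c_0}$.

\begin{algorithm}[ht]
\caption{Distinguishing the two experiments}\label{alg:main}
\begin{algorithmic}[1]
\Require $(\pi,u,N)$ from Lemma \ref{lem:prg}
\Ensure $1$ (structured) or $0$ (random)
\State Construct $F$ and $\Psi$, and apply Theorem \ref{thm:VV} to $\Psi$ to get a 3-CNF $\psi$
\State Apply Lemma \ref{lem:embed} to $F$ and $\psi$, with $\delta$ from Lemma \ref{lem:root}
\State Draw a symmetric $\Delta$ with $\Delta_{ab}=0$ and other entries independent and uniform on $\frac{\delta\mu}{12p\,16^T}\{1,\ldots,16^T\}$
\State Put $\Sigma(\zeta)=\Sigma^1+\Delta+\mu\zeta E_{ab}$
\State Run $\mathcal A'$ on $\Sigma(N)$ and record its operations; if it accepts, \Return $1$
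\State Draw $\xi_0,\ldots,\xi_{T-1}$ as in Lemma \ref{lem:root}
\ForAll{test polynomials $Q$ of the recorded run and all $i$}
\State If $|Q(\Sigma(\xi_i))|>2|Q(\Sigma(N))|$, \Return $1$
\EndFor
\State \Return $0$
\end{algorithmic}
\end{algorithm}

Lines 1--4 construct a line of matrices without using $N$.
In the structured experiment, with inverse polynomial probability, this line meets $\mathcal H$ at a generic point very close to $\Sigma(N)$.
Lines 5--9 look for the root that this point forces on a test polynomial.

\subsection{Complexity Analysis}\label{sec:complexity}
We have $\log(1/\delta)=O(T^2)$, so all matrices in Algorithm \ref{alg:main} have rational entries with $\poly(s,T)$ bits.
Line 8 is carried out by repeating the recorded arithmetic operations at each of the $T$ points.
The total time is $\poly(s,T)$.

Unit cost arithmetic is needed only to simulate $\mathcal A$.
Suppose that $\mathcal A$ uses no division and that every polynomial it computes has degree and coefficient length $\poly(p)$.
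If the last test of $\mathcal A'$ is written as a determinant, all numbers in Algorithm \ref{alg:main} then have polynomially many bits.
For such $\mathcal A$, Theorem \ref{thm:main} (i) needs only the usual form of (P) for Turing machines.

\section{Conclusion}
We have shown, under a cryptographic assumption, that the PC algorithm in the method of \cite{Cai} has no polynomial time replacement.
Generic parameters, strong faithfulness and exact knowledge of the distribution do not help, even together.
Under (S), the number of Gaussian disturbances that can be tolerated in polynomial time is polylogarithmic.

Three limitations remain.
The assumptions refer to the real RAM, except in the case described in Section \ref{sec:complexity}.
We have not determined the exponent $\beta$.
Finally, the time bound depends on $p$ alone.
We do not exclude an algorithm that uses comparisons and is fast for most parameters under a fixed density, although Corollary \ref{cor:eq} excludes this for equational algorithms.

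\appendix
\section{Appendix}
\subsection{Some basic facts}
We quote the isolation theorem, combined with the usual conversion of a circuit into a 3-CNF, and the Schwartz--Zippel lemma.

\begin{theorem}[Valiant and Vazirani \cite{VV}]\label{thm:VV}
A Boolean circuit $\Psi$ with $m$ inputs can be transformed in randomized polynomial time into a 3-CNF $\psi$ in these and further variables, such that every solution of $\psi$ restricts to a solution of $\Psi$.
If $\Psi$ is satisfiable, then $\psi$ has exactly one solution with probability at least $1/(8m)$.
\end{theorem}

\begin{lemma}[\cite{Schwartz}]\label{lem:SZ}
If the arguments of a nonzero polynomial of degree $d$ are independent and uniform on sets of size $m$, it vanishes with probability at most $d/m$.
\end{lemma}

We also need two facts on conditional covariances.

\begin{lemma}\label{lem:lip}
On the convex set of matrices $\Sigma\succeq\frac12I$ with diagonal entries at most $3$, both $\Sigma_{ij|U}$ and the regression vector $\Sigma_{UU}^{-1}\Sigma_{Ui}$ are $6$-Lipschitz in the operator norm.
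\end{lemma}
\begin{proof}
Let $r_i$ be the coefficient vector of the residual of $x_i$ on $U$.
Then $r_i^\top\Sigma r_i\le3$, so $\|r_i\|^2\le6$.
The derivatives of the two quantities in a direction $\Delta$ are $r_i^\top\Delta r_j$ and $\Sigma_{UU}^{-1}(\Delta r_i)_U$.
Both have norm at most $6\|\Delta\|$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $\Sigma=K+J$ with $K$ positive definite.
Put $\theta_U=\one^\top K_{UU}^{-1}\one$ and $\alpha_i=1-K_{iU}K_{UU}^{-1}\one$.
Then
\[
\Sigma_{ij|U}=K_{ij|U}+\frac{\alpha_i\alpha_j}{1+\theta_U}.
\]
If $K_{iU}=0$, the regression vector of $x_i$ on $U$ is $K_{UU}^{-1}\one/(1+\theta_U)$.
\end{lemma}
\begin{proof}
Write a Gaussian vector with covariance $\Sigma$ as $f\one$ plus an independent vector with covariance $K$, where $f$ is standard normal.
Given $f$ and $x_U$, the covariance of $x_i$ and $x_j$ is $K_{ij|U}$, and the mean of $x_i$ has coefficient $\alpha_i$ on $f$.
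Also, $\mathrm{Var}(f\mid x_U)=1/(1+\theta_U)$.
The law of total covariance gives the first claim.
The second follows from $(K_{UU}+J)K_{UU}^{-1}\one=(1+\theta_U)\one$.
\end{proof}

\subsection{Proofs of the three lemmas}
\noindent\textbf{Proof of Lemma \ref{lem:prg}}

We may assume that $\varphi$ uses only AND and NOT gates.
Replace AND by multiplication and NOT by $v\mapsto1-v$.
This gives an arithmetic formula $\tilde\varphi$ over the integers that agrees with $\varphi$ on Boolean inputs.
By induction on the size,
\begin{equation}\label{eq:size}
|\tilde\varphi|\le(2H)^s\quad\text{if all inputs have absolute value at most }H,\ H\ge1 .
\end{equation}

Put $\ell=\lceil\log_2T\rceil\le s$, $m=20s^2$, and $m_r=2^{r-1}m$ for $1\le r\le\ell$.
Since $m_r\le2^{2s}$, the first $m_r$ primes $q_1,\ldots,q_{m_r}$ are at most $m_r^2\le2^{4s}$.
Let $P_r\ge2^{m_r}$ be their product.
Define $M_0=2^m$ and $M_r=P_rM_{r-1}$.
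By induction, $M_r\ge2^{2^rm}$.
In particular, $M_{r-1}\ge2^{m_r}$ and $M:=M_\ell\ge2^{5T}$.

Let $w_0,\ldots,w_\ell,w_*$ be independent keys and $\kappa=(w_0,\ldots,w_\ell)$.
This string has at most $2s^2$ bits.
All inputs $z$ below are independent and uniform, and they are included in $\pi$.

\medskip
\emph{The formula.}
Start with $N_0=\sum_{d=0}^{m-1}2^d\tilde\varphi(w_0,z_d)$.
At level $r\ge1$, draw new inputs $z_{i,d}$ for $1\le i\le m_r$ and $0\le d<8s$.
Split the $m_r$ primes into $m$ blocks of equal cardinality.
The product of a block is at most $2^{4sm_r/m}=2^{m_r/(5s)}$.
For block $j$, the Chinese remainder theorem gives
\begin{itemize}[itemsep=0pt]
\item vectors $Z_{j,d}$ of nonnegative integers smaller than the product of the block, with $Z_{j,d}\equiv z_{i,d}\pmod{q_i}$ for all $q_i$ in the block;
\item an integer $0\le I_j<P_r$ congruent to $1$ modulo the primes of the block and to $0$ modulo the primes of the other blocks.
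\end{itemize}
Define
\begin{equation}\label{eq:rec}
Y_r=\sum_{j=1}^m\sum_{d=0}^{8s-1}2^dI_j\,\tilde\varphi(w_r,Z_{j,d}),
\qquad N_r=Y_r+P_rN_{r-1}.
\end{equation}
Let $F(\kappa)=N_\ell$.
As a formula in the key bits, it contains $O(s^4)$ copies of $\tilde\varphi$, so its size is $O(s^5)$.
Its constants can be computed from $\pi$ in time $\poly(s,T)$.

Write $Y_r=R_r+P_rW_r$ with $0\le R_r<P_r$.
By construction,
\begin{equation}\label{eq:res}
R_r\equiv\sum_{d=0}^{8s-1}2^d\varphi(w_r,z_{i,d})\pmod{q_i},\qquad i=1,\ldots,m_r .
\end{equation}
Thus $R_r$ can be computed from examples without the key.
The quotient $W_r$ may depend on the key in other ways, but it is short.
By (\ref{eq:size}) and $m_r\ge20s^2$,
\begin{equation}\label{eq:quot}
|W_r|\le m\,2^{8s}\,2^{s+m_r/5}+1\le2^{m_r/2}\le2^{-2s}M_{r-1}.
\end{equation}
The previous level will therefore hide it.

\medskip
\emph{The experiments.}
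Include in $\pi$ a uniform matrix $L$ over $\mathbb F_2$ with $4s^2$ rows, and inputs $z^*_1,\ldots,z^*_{4s^2}$.
In the structured experiment, $N=F(\kappa)$ and
\[
u=L\kappa+\bigl(\varphi(w_*,z^*_i)\bigr)_{i\le4s^2}\pmod 2 .
\]
In the random experiment, $u$ is a uniform string, $N$ is uniform on $\{0,\ldots,M-1\}$, and $\pi,u,N$ are independent.
Let $\Psi(\kappa',w')$ check the displayed equation with $(\kappa',w')$ in place of $(\kappa,w_*)$.

In the structured experiment, $(\kappa,w_*)$ is a solution.
A fixed pair with $\kappa'\ne\kappa$ is a solution with probability $2^{-4s^2}$ over $L$, and there are at most $2^{3s^2}$ pairs.
This proves (i)--(iii).

\medskip
\emph{Indistinguishability.}
Let $\mathsf E_{-2}$ be the structured experiment, and obtain $\mathsf E_{-1}$ by making $u$ uniform and independent.
For $0\le r\le\ell$, obtain $\mathsf E_r$ from $\mathsf E_{-1}$ by replacing $N_r$ with an independent uniform $V_r\in\{0,\ldots,M_r-1\}$ and computing the later levels by (\ref{eq:rec}).
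Then $\mathsf E_\ell$ is the random experiment.

For each consecutive pair of experiments we describe a simulator that receives examples and samples all other data itself.
With true labels it reproduces the first experiment, and with random labels the second, up to the errors stated.
For $(\mathsf E_{-2},\mathsf E_{-1})$ it uses the labels in place of the values $\varphi(w_*,z_i^*)$.
For $(\mathsf E_{-1},\mathsf E_0)$ it uses them as the binary digits of $N_0$.
These two simulations are exact.

For $(\mathsf E_{r-1},\mathsf E_r)$ with $r\ge1$, the simulator computes $R_r$ from the labels by (\ref{eq:res}) and sets $N_r=R_r+P_rV_{r-1}$.
In $\mathsf E_{r-1}$ we have instead
\[
N_r=R_r+P_r(W_r+V_{r-1}).
\]
Condition on all keys and on $\pi$.
By (\ref{eq:quot}), the shift by $W_r$ changes the law of $V_{r-1}$ by at most $2^{-2s}$ in total variation.
So with true labels the simulation is within $2^{-2s}$ of $\mathsf E_{r-1}$.

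With random labels, the residues (\ref{eq:res}) are independent of one another and of $\pi$, and each is within $q_i2^{-8s}\le2^{-4s}$ of uniform.
Hence $R_r$ is within $m_r2^{-4s}\le2^{-2s}$ of uniform on $\{0,\ldots,P_r-1\}$.
The simulation is then within $2^{-2s}$ of $\mathsf E_r$.

The errors sum to at most $2s\,2^{-2s}\le2^{-s}$.
Choose one of the $\ell+2\le s+2$ simulators uniformly and apply the given algorithm to its output.
The advantages telescope, which proves (iv).
\hfill\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:embed}}

\emph{A network for $F$.}
We represent each subformula by a layered graph with integer edge weights and with single first and last vertices.
A constant is a path of two edges, weighted by that constant and by $1$.
A variable is a path of two unit edges, whose middle vertex is a \emph{switch} labeled by the variable.
For a product, join the two graphs in series.
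For a sum, lengthen the shorter graph by unit edges and join the two in parallel.
Subtraction uses the constant $-1$.

The resulting network has polynomially many vertices.
Let $a$ be its first vertex, in layer $0$, and $b$ its last, in layer $h\ge2$.
For Boolean $\kappa$, delete the switches whose variable is $0$.
Then $F(\kappa)$ is the sum, over the remaining paths of length $h$ from $a$ to $b$, of the products of their weights.

\medskip
\emph{A conflict graph for $\psi$.}
We form groups of vertices, each vertex carrying a partial assignment.
\begin{itemize}[itemsep=0pt]
\item Each interior vertex of the network that is not a switch forms a group by itself, with the empty assignment.
\item Each switch assigns $1$ to its variable. It forms a group with a new vertex that assigns $0$.
\item Each clause of $\psi$ gives a group of new vertices, one for each assignment of its variables that satisfies it.
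\end{itemize}
Let $g$ be the number of groups.
Two vertices \emph{conflict} if their assignments disagree on some variable.
Distinct vertices of one group always conflict.

The $p$ indices are $a$, $b$, a new index $c$, and two copies $v^+,v^-$ of every vertex $v$ in a group.
Since $F$ is large, so is $p$.
Join the copies of $v$ to those of $v'$ whenever $v$ and $v'$ conflict, and join $c$ to all copies.
Let $C$ be the adjacency matrix of this graph, in which $a$ and $b$ are isolated.

Put $f_a=e_a$, $f_b=e_b$ and $f_v=e_{v^+}-e_{v^-}$.
Summing over the edges of the network, define
\[
A=\sum_{vv'}\mathrm{weight}(vv')\,\bigl(f_vf_{v'}^\top+f_{v'}f_v^\top\bigr),
\qquad \Lambda=1+\sum_{i,j}|A_{ij}|\ge\|A\| .
\]
With $\gamma=1/(2g+1)\le1/3$, $\tau=p^{-4}$, $\varepsilon=\delta/(2\Lambda^{h+1})$ and $\mu=2^{h-1}\varepsilon^h$, set
\[
\Sigma^*=I-\gamma E_{ab}+J,\qquad
\Sigma^0=\Sigma^*+\tau C,\qquad
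\Sigma^1=\Sigma^0-\varepsilon A .
\]
We have $\Sigma^*\succeq\frac23I$, $\|\tau C\|\le p^{-3}$ and $\|\varepsilon A\|\le\delta/2$.
This proves the first paragraph of the lemma.
Lemma \ref{lem:lip} applies to all matrices within $1/6$ of $\Sigma^*$.

Now suppose that $\psi$ has a unique solution.
In each group, \emph{select} the one vertex that agrees with it.
Let $S$ consist of both copies of all selected vertices.
An independent set of size $2g$ that avoids $a,b$ cannot contain $c$, so it consists of both copies of one vertex from each group.
The assignments of these vertices are consistent and satisfy every clause.
Hence $S$ is the only such set.

\medskip
\emph{Proof of (i).}
Let $U$ avoid $a,b$, and let $e(U)$ be the number of edges of the conflict graph in $U$.
Lemma \ref{lem:factor} gives
\[
\Sigma^0_{ab|U}=\frac1{1+\theta_U}-\frac1{1+2g},\qquad
\theta_U=\one^\top(I+\tau C_{UU})^{-1}\one .
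\]
Thus $\Sigma^0_{ab|S}=0$.
In general,
\[
\theta_U=|U|-2\tau e(U)+\tau^2\,\one^\top C_{UU}(I+\tau C_{UU})^{-1}C_{UU}\one .
\]
The last term lies between $0$ and $2\tau^2p^3\le\tau$, and $2\tau e(U)\le p^{-2}$.
If $U\ne S$, then $|U|\ne2g$ or $e(U)\ge1$, so $|\theta_U-2g|\ge\tau$.
Both denominators above are at most $p$.
Hence $|\Sigma^0_{ab|U}|\ge p^{-6}$.

For $\{i,i'\}\ne\{a,b\}$, apply Lemma \ref{lem:factor} to $\Sigma^*$ with $K=I-\gamma E_{ab}$.
Here $K_{ii'|U}=0$ and $\alpha_i,\alpha_{i'}\in\{1,1+\gamma\}$.
The entries of $K_{UU}^{-1}\one$ equal $1$, except for two entries $1/(1-\gamma)\le3/2$ when $a,b\in U$.
Since $|U|\le p-2$, we get $1+\theta_U\le p$ and $\Sigma^*_{ii'|U}\ge1/p$.

Let $\Sigma\in\mathcal H$.
By Lemma \ref{lem:lip}, every conditional covariance of two distinct variables, other than $\Sigma_{ab|S}$, has absolute value at least $p^{-6}/2$.
The corresponding partial correlations have absolute value at least $p^{-6}/6>(p-1)^{-7}$.

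Delete the index $j$.
If $j\notin S$, order the variables as $S$, $a$, $b$, the rest, and take all forward edges except $x_a\to x_b$.
The only d-separation of two variables is that of $x_a$ and $x_b$ by $S$.
The DEP contains the V-structure $x_a\to x_c\leftarrow x_b$.
If $j\in S$, take a complete DAG whose order starts with $a,b$.
Its DEP is undirected.
In both cases the submatrix is the covariance matrix of a Gaussian model on this DAG, and Definition \ref{def:generic} (ii) holds.

At $\Sigma^*$, all coefficients of the regressions on parents lie in $[1/p,3/5]$.
This follows from Lemma \ref{lem:factor}, except for the regression of $x_b$ on $x_a$, whose coefficient is $(1-\gamma)/2$.
Passing to $\Sigma$ changes them by at most $12p^{-3}$.
Each residual variance lies between the least eigenvalue and the largest diagonal entry of $\Sigma$.
So the model is regular.

The parameters correspond diffeomorphically to the entries of the submatrix, with $\Sigma_{ab}$ omitted when $j\notin S$.
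For $j\notin S$, the map from $y$ to these entries is a coordinate projection.
For $j\in S$, it has the additional component $\Sigma_{ab}=\Sigma_{aS}\Sigma_{SS}^{-1}\Sigma_{Sb}$.
The derivative of this component in the deleted coordinate $\Sigma_{aj}$ is $(\Sigma_{SS}^{-1}\Sigma_{Sb})_j\ge\gamma-12p^{-3}>0$.
In both cases the map is a submersion, so preimages of null sets are null.

\medskip
\emph{Proof of (ii).}
The set $S$ contains both copies of a vertex or neither, so $A_{SS}\one=0$ and $A_{aS}\one=A_{bS}\one=0$.
Also $C_{SS}=0$ and $A_{ab}=0$.
Splitting $\mathbb R^S$ into the span of $\one$ and its orthogonal complement, we obtain
\begin{align*}
\Sigma^1_{ab|S}
&=(1-\gamma)-\frac{2g}{2g+1}-\varepsilon^2A_{aS}(I-\varepsilon A_{SS})^{-1}A_{Sb}\\
&=-\sum_{t\ge2}\varepsilon^tA_{aS}A_{SS}^{t-2}A_{Sb}.
\end{align*}
The vectors $f_v$ of interior vertices are orthogonal with squared norm $2$.
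Hence $A_{aS}A_{SS}^{t-2}A_{Sb}$ is $2^{t-1}$ times the total weight of the walks of length $t$ from $a$ to $b$ through selected vertices.
This is $0$ for $t<h$ and $2^{h-1}F(\kappa)$ for $t=h$.
The later terms sum to at most $2(\varepsilon\Lambda)^{h+1}\le\mu\delta/2$ in absolute value.

Put $\zeta^*=-(\Sigma^1+\Delta)_{ab|S}/\mu$.
By Lemma \ref{lem:lip},
\[
|\zeta^*-F(\kappa)|\le\delta/2+6\|\Delta\|/\mu\le\delta .
\]
Adding $\mu\zeta^*E_{ab}$ to $\Sigma^1+\Delta$ makes the conditional covariance of $x_a,x_b$ given $S$ vanish.
Finally, $\|\Sigma^1+\Delta-\Sigma^0\|\le\delta$ and $\Sigma^0_{ab|S}=0$ give $\mu|\zeta^*|\le6\delta$.
The resulting matrix is within $7\delta<p^{-8}$ of $\Sigma^0$.
\hfill\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:root}}

(i) We have $|\xi_i-N|\le100D^2\delta\Gamma^{T-1}=1/(16D)$.
So each root $\chi$ satisfies $|\xi_i-\chi|\le(1+1/(8D))|N-\chi|$.
Multiplying over the roots gives $|Q(\xi_i)|\le e^{1/8}|Q(N)|$.

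(ii) Let $\rho_i=\delta\Gamma^i$, and let $n_i$ count, with multiplicity, the roots within distance $\rho_i$ of $N$.
Since $n_0\ge1$ and $n_T\le2^T$, some $i<T$ has $n_{i+1}\le2n_i$.
The $2D$ possible values of $\xi_i$ are spaced $50D\rho_i$ apart.
Each root is at distance less than $25D\rho_i$ from at most one of them.
Thus, with probability at least $1/2$, all roots are at distance at least $25D\rho_i$ from $\xi_i$.
Using $|\xi_i-N|\le100D^2\rho_i$, we then have
\[
|\xi_i-\chi|\ge|N-\chi|\cdot
\begin{cases}
25D & \text{if }|N-\chi|\le\rho_i,\\
1/(5D) & \text{if }\rho_i<|N-\chi|\le\rho_{i+1},\\
1-1/(2D) & \text{if }|N-\chi|>\rho_{i+1}.
\end{cases}
\]
There are $n_i\ge1$ roots of the first kind, at most $n_i$ of the second, and at most $D$ of the third.
Therefore $|Q(\xi_i)|\ge\frac52|Q(N)|$.
Since $Q(\xi_i)\ne0$, the claim follows.
\hfill\qed

\subsection{Proofs of the main results}
\noindent\textbf{Proof of Theorem \ref{thm:main}}

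Let $\mathcal A'$ and $T$ be as in Section \ref{sec:reduction}, and suppose for now that $T\le2^s$.
For fixed $p,a,b,c$, the runs of $\mathcal A'$ over all inputs and coins form a tree of depth at most $T$, with at most three children per node.
So there are at most $4^T$ test polynomials, each of degree at most $D=2^T$.
We bound the probability that Algorithm \ref{alg:main} returns $1$ in each experiment.

\medskip
\emph{The random experiment.}
Condition on the outcome of lines 1--4, which is independent of $N$.
Restrict all test polynomials to the line $\Sigma(\zeta)$.
The restrictions that vanish identically never trigger line 8.
The others have at most $8^T$ complex roots in all, and at most $8^T$ integers are at distance less than $1/2$ from these roots.
For any other $N$, line 8 is not triggered, by Lemma \ref{lem:root} (i).

For each $\hat S$, the matrix $\Sigma(\zeta)_{\hat S\hat S}$ is positive definite and $\Sigma(\zeta)_{ab|\hat S}$ is affine in $\zeta$ with slope $\mu$.
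Hence line 5 can accept for at most $2^p$ values of $N$.
Since $p,s\le T$, the probability of output $1$ is at most
\[
(8^T+2^p)/M\le2^{-s}.
\]

\emph{The structured experiment.}
By Lemma \ref{lem:prg} (ii) and Theorem \ref{thm:VV}, with probability at least $1/(48s^2)$ the formula $\psi$ has a unique solution and this solution extends $\kappa$.
Condition on such an outcome, and take $S$ and $\mathcal H$ from Lemma \ref{lem:embed}.
By part (i) of that lemma and the generic correctness of $\mathcal A$, at almost every point of $\mathcal H$ we have $\hat S=S$ with probability at least $2/3$.
In that event $\mathcal A'$ accepts.

By part (ii), $\Sigma(\zeta^*)\in\mathcal H$ for some $\zeta^*$ with $|\zeta^*-N|\le\delta$.
We claim that, with probability at least $1/2$ over $\Delta$, the acceptance probability at this point is also at least $2/3$.

In each test polynomial, substitute $\Sigma_{ab}=\Sigma_{aS}\Sigma_{SS}^{-1}\Sigma_{Sb}$ and multiply by $(\det\Sigma_{SS})^D$.
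The result is a polynomial in $y$ of degree at most $pD$, with the same sign on $\mathcal H$ as the test polynomial.
Let $\Pi$ be the product of those results that are not identically zero.
Its degree is at most $p8^T$, and it does not depend on $\Delta$.
The coordinates $y$ of $\Sigma(\zeta^*)$ are those of $\Sigma^1+\Delta$.
By Lemma \ref{lem:SZ}, $\Pi(y)\ne0$ with probability at least $1-p2^{-T}\ge1/2$.

If $\Pi(y)\ne0$, every test polynomial has constant sign on a neighborhood of $\Sigma(\zeta^*)$ in $\mathcal H$.
The acceptance probability is then constant on this neighborhood, which has positive measure.
This proves the claim.

Now fix such a $\Delta$, and coins with which $\mathcal A'$ accepts $\Sigma(\zeta^*)$.
If it accepts $\Sigma(N)$ with these coins, line 5 returns $1$.
Otherwise, consider the first node at which the two runs separate.
Its test polynomial $Q$ belongs to the recorded run and has different signs, in $\{-,0,+\}$, at $\Sigma(N)$ and $\Sigma(\zeta^*)$.
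Thus $\zeta\mapsto Q(\Sigma(\zeta))$ is nonzero and has a root within $\delta$ of $N$.
By Lemma \ref{lem:root} (ii), line 8 returns $1$ with probability at least $1/2$.
Altogether, the probability of output $1$ is at least
\[
\frac1{48s^2}\cdot\frac12\cdot\frac23\cdot\frac12=\frac1{288s^2}.
\]

\emph{Breaking the family.}
By Lemma \ref{lem:prg} (iv), the keyed family is broken with advantage $\Omega(s^{-3})$ in time $\poly(s,T)$.
If $\mathcal A$ runs in polynomial time, then $T=\poly(s)\le2^s$ for large $n$.
Since the family was arbitrary, this contradicts (P).

Under (S), take the family in that assumption.
If $\mathcal A$ runs in time $O(2^{p^\beta})$, then $T\le\poly(s)\,2^{s^{c_0\beta}}$.
Because $s$ is polynomial in $n$, a sufficiently small $\beta$ gives $T\le2^s$ and total time below $2^{n^\alpha}$ for large $n$.
This contradicts (S).

The last assertion of the theorem follows by taking the family of Proposition \ref{prop:NR}.
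\hfill\qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:few}}

Suppose that such an algorithm exists.
In each call made by $\mathcal A'$, add isolated variables with uniformly distributed disturbances, until there are $p'$ variables.
Take $p'=\lceil p^{1/\eta}\rceil$ for the first claim, where we may assume $\eta<1$, and $p'=2^{\lceil p^{1/C}\rceil}$ for the second.
For large $p$, the enlarged models are regular and have the allowed number of Gaussian disturbances.
Their tests can be simulated from the covariance matrix by the two criteria at the start of the next proof.

Treat the added variances as further inputs of $\mathcal A'$ and further coordinates of $y$.
In line 3, draw them independently from a set of $16^T$ equally spaced rational points in $(1,2)$.
The proof of Theorem \ref{thm:main} then applies unchanged.
Each call takes time $\poly(p')$.
This is $\poly(p)$ in the first case, and $O(2^{p^\beta})$ in the second if $C>1/\beta$.
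\hfill\qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:upper}}

By Cram\'er's theorem, a linear combination of the disturbances is Gaussian if and only if it contains no non-Gaussian disturbance.
By the Darmois--Skitovich theorem, two combinations are independent if and only if they are uncorrelated and share no non-Gaussian disturbance.
Both theorems are stated in the Appendix of \cite{Cai}.

Call a set $V$ of variables \emph{valid} if every non-Gaussian $\epsilon_i$ either lies in the linear span of $V$ or is orthogonal to it in $L^2$.
The expression of $\epsilon_i$ in the variables involves $x_i$, and $\mathrm{Cov}(\epsilon_i,x_i)\ne0$.
So for valid $V$, the first alternative holds exactly when $x_i\in V$.

The empty set is valid.
Let $V$ be valid, and let $x_j$ be the first variable outside $V$ in a true causal order.
Then $\epsilon_j$ lies in the span of $V\cup\{x_j\}$, and the disturbances of the other variables outside $V$ are orthogonal to $x_j$.
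Hence $V\cup\{x_j\}$ is valid, so a valid extension always exists.

For any $x_j\notin V$, let $r$ be its residual on $V$, and let $r_l$ be the residuals of the remaining variables on $V\cup\{x_j\}$.
The extension is invalid exactly when some non-Gaussian disturbance is correlated with both $r$ and some $r_l$.
This holds exactly when $r$ and some $r_l$ are dependent.
Thus $O(p^3)$ tests produce a chain of valid sets that exhausts the variables.
When $x_j$ is added, $r=\epsilon_j$ if $\epsilon_j$ is non-Gaussian, and $r$ is Gaussian otherwise.
We therefore learn which disturbances are non-Gaussian, and the parents of the corresponding variables.

For each set $U$ of variables with Gaussian disturbances, form $\bar U$ by repeatedly adding any variable with a non-Gaussian disturbance whose parents are all present.
If $\epsilon_j$ is Gaussian, the set of nondescendants of $x_j$ is one of these $2^k$ sets.
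Any nonadjacent pair can be named so that $x_i$ is a nondescendant of $x_j$.
It is separated by the known parents of $x_j$ if $\epsilon_j$ is non-Gaussian, and by some $\bar U\setminus\{x_i\}$ otherwise.

Testing the partial correlations for these candidate sets gives the skeleton and separating sets, and hence the DSEP, as in \cite[Section 5]{Hoyer}.
The known parents orient the edges at the variables with non-Gaussian disturbances, and Meek's rules complete the DEP.
\hfill\qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:eq}}

Fix a DAG with Gaussian disturbances.
The covariance matrix is polynomial in the parameters.
After divisions are removed, each test of an equational algorithm asks whether one of finitely many polynomials in the parameters vanishes.
Outside a null set, the answer depends only on whether that polynomial is identically zero.
So the probability of returning the DEP is constant almost everywhere.

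If this constant were at least $2/3$ for all but finitely many DAGs, the algorithm would be generically correct on Gaussian models for all large $p$.
The proof of Theorem \ref{thm:main} (i) uses only large $p$, so this is impossible.
\hfill\qed

\end{document}
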